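# Uncounted Operators and the VC Dimension of Straight Line Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Vapnik–Chervonenkis dimension (VCD) of straight line programs with Pfaffian instructions can be bounded without counting additions and subtractions. We ask which other operators can be left uncounted. We consider sets of real analytic operators on an open interval, not all unary, and programs with arbitrary real constants. We call such a set linearizable if a single non-constant analytic function turns all its operators into affine maps, or all of them into monomials. For every set that is not linearizable, we prove that differences of two trees with l instructions in one variable have VCD at least l/4. This order is optimal for trees. If the set also computes a commutative operation with non-constant diagonal, straight line programs reach order l², which is optimal for finite sets of rational operators. Apart from the final subtraction, these bounds use no arithmetic operations. Conversely, instructions from a linearizable Pfaffian set can be used without limit while the VCD stays finite.

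*Keywords:* straight line program, Vapnik–Chervonenkis dimension, Pfaffian operator, non-scalar complexity, symbolic regression

## 1. Introduction

Symbolic regression searches for a formula that explains a data set. Genetic Programming performs this search by evolving programs over a chosen set of operators (Koza (1992)). Large programs can fit noise, so their fitness is usually penalized. Structural risk minimization (Vapnik (1998)) bases the penalty on the Vapnik–Chervonenkis dimension (VCD) of a class containing the program. It therefore matters which instructions contribute to the VCD.

Upper bounds are available for arithmetic programs (Goldberg and Jerrum (1995)) and for Pfaffian networks and programs (Karpinski and Macintyre (1997); Montaña and Pardo (2009)). Generalization bounds for expression trees appear in Nomura et al. (2026). For arithmetic circuits, Castro et al. (2003) bound the VCD in terms of the non-scalar size. Montaña et al. (2016) give a bound of this kind for straight line programs (SLPs) with Pfaffian instructions. It ignores additions and subtractions, and so does the penalty they derive from it.

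The classical lower bounds concern models in which linear operations are available. Goldberg and Jerrum (1995), Koiran and Sontag (1997) and Bartlett et al. (2019) reach quadratic order by combining linear operations with a non-linearity. In the presence of affine maps, essentially any non-affine activation gives universal approximation, and hence infinite VCD (Kidger and Lyons (2020)). These results indicate that little can be *added* to the uncounted set {+, −}. They do not say what could *replace* it. For instance, one might wish to leave products uncounted, or a mean, or the analytic quotient of Ni et al. (2013). Programs over such an operator may be unable to add, subtract or rescale their intermediate results.

This paper treats that question for analytic operators that map an open interval into itself, at least one of which is not unary. We call a set of such operators linearizable if it consists of affine maps, or of monomials, when read through one analytic function. Our main result, Theorem 1, states that every other set gives VCD at least l/4 with two trees of length l and one final subtraction. The number of constants may grow with l, but the factor 1/4 is the same for all operator sets.

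Theorem 2 assumes in addition that the set computes a commutative operation with non-constant diagonal. It gives the lower bound Ω(pl) for SLPs with p constants, for every p between a fixed threshold and l. Theorem 3 provides the converse for Pfaffian operators: with unrestricted constants, a set can be left uncounted exactly when it is linearizable. In this setting, a length-independent bound such as that of Montaña et al. (2016) is possible only for disguised additions or disguised multiplications. To our knowledge, neither the classification nor lower bounds for general analytic operator sets were previously known.

Several ideas come from earlier work. Additive and multiplicative forms are also the exceptional cases in the theorem of Elekes and Rónyai (2000). There each variable may have its own coordinate, so x² + y² is exceptional, whereas here it has quadratic VCD. The trichotomy of Peterzil and Starchenko (1998) separates linear from field-like o-minimal structures, but it allows inverses and quantifiers, which programs lack. Lie brackets are used to prove interpolation results in Cuchiero et al. (2020). Our proof of Theorem 2 builds on the small-signal simulation of Koiran and Sontag (1997), and on the representation of numbers by pairs that reduces an arithmetic circuit to one subtraction (Valiant (1980)).

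Section 2 fixes the model, and Section 3 states the known results that we use. Section 4 studies linearizable sets. The two lower bounds are proved in Sections 5 and 6, and the classification in Section 7. Section 8 applies the results to particular operators, and Section 9 lists open questions.

## 2. Straight Line Programs and VC Dimension

Throughout, $I\subseteq\mathbb R$ is a non-empty open interval. Subscripts on operators denote partial derivatives, as in $f_i$ and $f_{ij}$.

**Definition 1.** An *operator* is a real analytic map $f:I^m\to I$, with $m\ge1$, such that $f_i\not\equiv0$ for every $i$. An *operator set* $G$ is a set of operators at least one of which has arity $m\geq 2$.

The condition $f_i\not\equiv 0$ only discards dummy arguments. The set $G$ may be infinite.

**Definition 2.** An *SLP over $G$* is a finite sequence of instructions $u_k:=f(\alpha_1,\dots,\alpha_m)$ with $f\in G$. Each argument, and the output, is a variable, a constant in $I$, or a previous result. The *length* is the number of instructions. The SLP is a *tree* if each result occurs at most once as an argument.

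**Definition 3.** A class of sets *shatters* a finite set $S$ if its members cut out all subsets of $S$. Its *VCD* is the supremum of the sizes of the shattered sets. We write $V_G(l,p)$ for the VCD of the class of sets

$$\{x\in I: u(x)-v(x)>0\},$$

where $u$ and $v$ are computed by SLPs over $G$ of length at most $l$ that together use at most $p$ distinct constants. We write $V_G(l)$ when the number of constants is unrestricted, and $V_G^{\rm tree}(l)$ when, moreover, both programs are trees.

If the instructions from $G$ are not counted, these classifiers have one variable and a single counted instruction.

**Remark 1.** When the uncounted operators are + and −, the constants enter each argument of a counted instruction, and the output, through a single real number. With $L$ counted instructions of arity at most $A$, one may thus assume $p\le AL+1$. The length-independence in Montaña et al. (2016) therefore also covers an unrestricted number of constants.

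A *meromorphic* function on $I^m$ will mean a quotient of real analytic functions whose denominator is not identically zero. An identity between such functions holds everywhere once it holds on a non-empty open set. They can be composed with any analytic map whose image has interior points, and non-zero functions remain non-zero under such a composition. A *generic* point is one outside the zero set of a suitable non-zero analytic function. Finitely many generic conditions can always be met together.

## 3. Pfaffian Functions and Previous Results

A *Pfaffian chain* on an open box, possibly unbounded, is a list of analytic functions $h^1,\dots,h^q$ such that each first partial derivative of $h^j$ is a polynomial in the coordinates and $h^1,\dots,h^j$. A *Pfaffian function* is a polynomial in the coordinates and the members of a chain. For a Pfaffian operator, the box is $I^m$.

We use three known results.

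**Fact 1** (Lie; see Olver (1995), Chapter 2). A real Lie algebra of analytic vector fields on an interval, of finite dimension at least two, is spanned near a generic point, in a suitable coordinate $\zeta$, either by $\partial_\zeta,\zeta\partial_\zeta$ or by $\partial_\zeta,\zeta\partial_\zeta,\zeta^2\partial_\zeta$.

**Fact 2** (Warren (1968); this form is in Goldberg and Jerrum (1995)). If $M\ge p\geq1$ and $d\geq 1$, then $M$ real polynomials of degree at most $d$ in $p$ variables have at most $(8edM/p)^p$ sign vectors.

**Fact 3.** There is an o-minimal expansion of the real field that defines all Pfaffian functions on open boxes, and the primitives of all definable continuous functions on intervals (Speissegger (1999)). In it, definable sets admit finite cell decompositions, and the non-empty fibres of cells are connected (van den Dries (1998)). Every definable family of sets has finite VCD (Laskowski (1992)).

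## 4. Linearizable Operators

**Definition 4.** An operator set $G$ is *linearizable* if there is a non-constant analytic function $\phi:I\to\mathbb R$ for which one of the following holds.

- **(A)** Every $f\in G$ satisfies $\phi(f(x))=b+\sum_i a_i\phi(x_i)$, with real $a_i$ and $b$.
- **(M)** Every $f\in G$ satisfies $\phi(f(x))=b\prod_i\phi(x_i)^{a_i}$, with positive integers $a_i$ and real $b$.

The coefficients may depend on $f$.

**Example 1.** On $(0,\infty)$, the set consisting of product, quotient and square root satisfies (A) with $\phi=\log$. On $\mathbb R$, the operator $x+y+xy$ satisfies (M) with $\phi(x)=1+x$. The function $\phi$ need not be injective: $\sqrt{1+x^2+y^2}$ satisfies (A) on $\mathbb R$ with $\phi(x)=x^2$.

Both cases are described by one differential equation.

**Lemma 1.** *An operator set $G$ is linearizable if and only if there is a meromorphic $\lambda\not\equiv0$ on $I$ such that, for every $f\in G$ and every $i$,*

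$$\lambda(f(x))\,f_i(x)=a_i\,\lambda(x_i) \tag{1}$$

*for some constant $a_i$.*

*Proof.* In case (A) take $\lambda=\phi'$, and in case (M) take $\lambda=\phi'/\phi$.

Conversely, assume Eq. (1). Each $a_i$ is non-zero. If $\lambda$ has no poles, any primitive of $\lambda$ gives (A). Suppose then that the discrete set $Z$ of its poles is non-empty, and put $\omega=\lambda(z)\,dz$. Eq. (1) says that $f^*\omega=\sum_i a_i\lambda(x_i)\,dx_i$. Recall that pulling back by a one-variable germ of local degree $k$ turns a pole of order $r$ into a pole of order $k(r-1)+1$. It also multiplies the residue by $k$.

If $x_i\in Z$, then $f(x)\in Z$, since otherwise only the right side of Eq. (1) would be unbounded near $x$. By connectedness, $f$ is constant on each slice $\{x_i=z\}$ with $z\in Z$.

Fix $f\in G$ of arity at least two. Any two slices $\{x_1=z\}$ and $\{x_2=z'\}$ meet, so $f$ has the same value $o\in Z$ on all such slices with $z,z'\in Z$. In particular, its gradient vanishes at $(o,\dots,o)$. On a generic line through this point, $f$ thus has finite local degree $k\ge2$. Let $r$ be the order of the pole $o$. Restricting the identity for $f^*\omega$ to this line gives $k(r-1)+1\le r$. Hence $r=1$.

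Next restrict $f$ to a line parallel to the first axis on which it is not constant. Let $k_z$ be its local degree at $x_1=z\in Z$. Eq. (1) shows that $z$ is a simple pole and that

$$a_1\operatorname{res}_z\omega=k_z\operatorname{res}_o\omega .$$

After multiplying $\lambda$ by a constant, all its residues are therefore positive integers. Consequently, near each point of $I$, poles included, the analytic solutions of $\phi'=\lambda\phi$ form a one-dimensional space. Continuation along $I$ gives a non-constant analytic solution $\phi$ on the whole interval.

Finally, let $f\in G$ be arbitrary. Fix all its arguments but the $i$-th so as to obtain a non-constant function $h$. The $j$-th iterate of $h$ maps $Z$ into $Z$ and pulls $\omega$ back to $a_i^j\omega$. Thus $a_i^j\operatorname{res}_o\omega$ is a positive integer for every $j\geq1$. This forces $a_i$ to be a positive integer. By Eq. (1), all logarithmic derivatives of the meromorphic function $\phi(f)/\prod_i\phi(x_i)^{a_i}$ vanish. It is therefore constant, and (M) holds. □

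For any operator of arity at least two, Eq. (1) implies

$$\frac{f_1}{f_2}=\frac{a_1}{a_2}\,\frac{\lambda(x_1)}{\lambda(x_2)}. \tag{2}$$

So there is only one candidate for $\lambda$, up to a constant factor, and linearizability can be tested by differentiation.

We now show that a failure of linearizability is always visible in very short programs.

**Definition 5.** A *probe* is a function $t(x,y)$ that depends on both variables and is computed by a tree over $G$ of length at most two, in which $x$ and $y$ occur once each. For a meromorphic $\theta$ on $I$, put

$$D_\theta t=t_{12}+\theta(t)\,t_1t_2 .$$

A probe of length one exists: take an operator of arity at least two and give generic values to all but its first two arguments. We fix such a probe and call it $w$.

**Lemma 2.** *Suppose that $G$ is not linearizable.*

1. *For every meromorphic $\theta$ on $I$, some probe $t$ has $D_\theta t\not\equiv0$.*
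2. *For every meromorphic $\lambda\not\equiv0$ on $I$, there is a probe $t$ such that $\lambda(x)\,t_2(x,y)/t_1(x,y)$ depends on $x$.*

*Proof.* In both parts, $f\in G$ is arbitrary and $h$ is any non-constant function obtained by fixing all arguments of $f$ but the $i$-th.

(1) Suppose that $D_\theta$ annihilates all probes. Both $w$ and $h\circ w$ are probes. Using $D_\theta w=0$, we get

$$0=D_\theta(h\circ w)=\big(h''+\theta(h)h'^2-\theta h'\big)(w)\;w_1w_2 .$$

Hence $h''+\theta(h)h'^2=\theta h'$. Giving generic values to all but two arguments of $f$ also produces probes. Together, these observations yield

$$f_{ij}+\theta(f)f_if_j=\delta_{ij}\,\theta(x_i)f_i\qquad\text{for all } i,j, \tag{3}$$

where $\delta_{ij}$ is the Kronecker symbol.

Put $\lambda(x)=w_1(x,c)/w_2(x,c)$ for a generic $c$. Then

$$\frac{\lambda'}{\lambda}=\frac{w_{11}}{w_1}-\frac{w_{12}}{w_2}=\big(\theta(x)-\theta(w)w_1\big)+\theta(w)w_1=\theta(x).$$

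Eq. (3) now says that every logarithmic derivative of $\lambda(f)f_i/\lambda(x_i)$ vanishes. By Lemma 1, $G$ is linearizable, a contradiction.

(2) Suppose that $\lambda(x)t_2/t_1$ is independent of $x$ for all probes. Comparing the probes $w(x,y)$ and $w(h(x),y)$ shows that $\lambda(h)h'/\lambda$ is constant. Thus the non-zero function

$$A_i=\lambda(f)f_i/\lambda(x_i)$$

is independent of $x_i$. For $j\ne i$, use the probes obtained from $f$ by placing $x$ in position $j$ and $y$ in position $i$. They show that

$$\lambda(x_j)f_i/f_j=\lambda(x_i)A_i/A_j$$

is independent of $x_j$. Since $A_j$ is independent of $x_j$, so is $A_i$. Every $A_i$ is therefore constant, and Lemma 1 again gives a contradiction. □

## 5. VCD Bounds for Trees with Analytic Instructions

In this section we show that four more instructions always provide one more independent parameter. If they did not, the possible extensions of a tree would generate a Lie algebra of vector fields that is too small to be compatible with Lemma 2.

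**Theorem 1.** *If the operator set $G$ is not linearizable, then for every $l\ge1$,*

$$V_G(l)\ \ge\ V^{\rm tree}_G(l)\ \ge\ \lceil l/4\rceil .$$

*Proof.* Regard $k\ge1$ of the constants of a tree as parameters $c\in I^k$, so that the tree computes an analytic function $u(x,c)$. Call the tree *$k$-regular* if

$$\det\big(\partial_{c_i}u(x_j,c)\big)_{1\le i,j\le k}\not\equiv0 \tag{4}$$

as a function of $(x_1,\dots,x_k,c)$, and $\partial_xu\not\equiv0$. For $k\ge2$, the second condition follows from the first.

Choose $x_1,\dots,x_k,c^0$ at which the determinant is non-zero. By the inverse function theorem, the vectors $(u(x_j,c)-u(x_j,c^0))_{j\le k}$ fill a neighbourhood of the origin. Thus the sets $\{x:u(x,c)>u(x,c^0)\}$ shatter $k$ points.

The tree $w(x,c_1)$ is 1-regular and has length one. It suffices to extend any $k$-regular tree $u$ to a $(k+1)$-regular tree with at most four more instructions, since this gives length at most $4k-3$ for every $k$. Consider the extensions

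$$t\big(u(x,c),\,s(x,e)\big), \tag{5}$$

where $e$ is the new parameter, $t$ is a probe, and $s$ is either a probe or the function $s(x,e)=e$. Suppose that none of them is $(k+1)$-regular.

*Step 1: a Lie algebra.* Let $\mathfrak L$ be the real vector space of meromorphic functions $X(x,z)$ on $I^2$ such that

$$X(x,u(x,c))=\xi u(x,c)$$

for some vector field $\xi=\sum_i\xi_i(c)\,\partial_{c_i}$ whose coefficients are meromorphic and independent of $x$. The substitution is legitimate because $(x,c)\mapsto(x,u(x,c))$ is a submersion at generic points.

If $X$ and $Y$ correspond to $\xi$ and $\eta$, the chain rule gives

$$[\xi,\eta]u=(X\,\partial_zY-Y\,\partial_zX)(x,u).$$

Hence $\mathfrak L$ is a Lie algebra under the bracket $[X,Y]=X\,\partial_zY-Y\,\partial_zX$. Functions of $x$ alone behave as scalars in this bracket.

Take any $k+1$ elements of $\mathfrak L$ and substitute $z=u(x,c)$ for a fixed generic $c$. The resulting functions of $x$ lie in the span of the $k$ functions $\partial_{c_i}u(\cdot,c)$, so they are linearly dependent over $\mathbb R$. This has two consequences.

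- **(a)** The subalgebra $\mathfrak L_0$ of elements independent of $x$ has dimension at most $k$. Indeed, $u(\cdot,c)$ is not constant for generic $c$, so a linear relation after the substitution is also a relation before it.
- **(b)** If $Y\not\equiv0$ and $\mu(x)^jY\in\mathfrak L$ for all $j\ge0$, then $\mu$ is constant. Indeed, $Y(x,u(x,c))\not\equiv0$ for generic $c$, so $1,\mu,\dots,\mu^k$ are linearly dependent.

*Step 2: elements of $\mathfrak L$.* For a probe $t$, put $R^t=t_2/t_1$. Let $s$ be as in Eq. (5), and fix $e$ such that $t_1(z,s(x,e))\not\equiv0$ as a function of $(x,z)$. We claim that

$$X(x,z)=R^t\big(z,s(x,e)\big)\,s_2(x,e)\ \in\ \mathfrak L. \tag{6}$$

The gradient of the function in Eq. (5) with respect to $(c,e)$ is

$$t_1(u,s)\cdot\big(\partial_{c_1}u,\dots,\partial_{c_k}u,\,X(x,u)\big).$$

The extension is not regular. Therefore the vectors in parentheses, evaluated at $x_1,\dots,x_k,x$, have identically zero determinant. Fix generic $x_1,\dots,x_k$ and expand along the vector evaluated at $x$. The cofactors are meromorphic in $c$, and the cofactor of $X(x,u)$ is non-zero by Eq. (4). Dividing by it proves the claim.

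*Step 3: the contradiction.* Taking $s(x,e)=e$ shows that $R^t(\cdot,e)\in\mathfrak L_0$ for every probe $t$ and generic $e$. In particular, $\mathfrak L_0\ne0$. If $\mathfrak L_0$ were spanned by one element $E$, Lemma 2(2) would fail for $\lambda=1/E$. So $2\le\dim\mathfrak L_0\le k$.

By Fact 1, applied on an interval free of poles, $\mathfrak L_0$ has a basis $E_0,E_1$ or $E_0,E_1,E_2$ such that

$$[E_0,E_1]=E_0\qquad\text{and, in the second case,}\qquad [E_0,E_2]=2E_1 .$$

For each probe $t$, write

$$R^t(z,y)=\sum_j\lambda_j(y)E_j(z).$$

The coefficients $\lambda_j$ are meromorphic, because they solve the linear system obtained by evaluating at $\dim\mathfrak L_0$ generic values of $z$. Apply Lemma 2(2) to $1/E_0$. It provides a probe $t$ for which the largest index $d$ with $\lambda_d\not\equiv0$ is 1 or 2.

Now apply Lemma 2(1) to $\theta=\lambda_d'/\lambda_d$. It provides a probe $s$ with

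$$\partial_x\big(\lambda_d(s)\,s_2\big)=\lambda_d(s)\,D_\theta s\not\equiv0 .$$

For generic $e$, both $s(x,e)$ and $\mu(x)=\lambda_d(s(x,e))\,s_2(x,e)$ are then non-constant in $x$. Eq. (6) gives an element

$$X=\mu(x)E_d+\sum_{j<d}\mu_j(x)E_j\ \in\ \mathfrak L .$$

If $d=2$, replace $X$ by $\frac12[E_0,X]$. In either case we now have $X=\mu(x)E_1+\nu(x)E_0\in\mathfrak L$ for some $\nu$. Since

$$[\mu^jE_0,X]=\mu^{j+1}E_0,$$

all the functions $\mu^jE_0$ belong to $\mathfrak L$. This contradicts (b). □

**Remark 2.** The subtracted tree $u(\cdot,c^0)$ is the same for all labelings, so $\lceil l/4\rceil$ is also a lower bound for the pseudo-dimension of the trees themselves. The order is optimal for trees. The set $G=\{+,*\}$ is not linearizable, by Eq. (2). Its trees of length $l$ compute polynomials of degree at most $l+1$, so $V_G^{\rm tree}(l)\le l+2$.

## 6. VCD Bounds for Straight Line Programs with a Commutative Operation

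Unlike a tree, an SLP can reuse its results. We show that one commutative operation then allows each real constant to carry a number of labels proportional to the length.

**Definition 6.** An operator set $G$ *has a commutative operation* if some SLP over $G$, possibly with constants, computes a function $g$ such that $g(x,y)=g(y,x)$ and $\Delta(x)=g(x,x)$ is not constant.

**Theorem 2.** *Suppose that $G$ is not linearizable and has a commutative operation. Then there are $\gamma>0$ and $p_0$, depending on $G$, such that*

$$V_G(l,p)\ge\gamma\,p\,l\qquad\text{whenever } p_0\le p\le l .$$

*In particular, $V_G(l)=\Omega(l^2)$.*

The proof simulates ordinary arithmetic on the difference of two nearby numbers. A *register program* has a real input $s$ and a fixed number of registers. At each step it either loads a real number into a register or stores there a sum, difference or product of two registers.

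**Lemma 3.** *Let $G$ be as in Theorem 2. Suppose that a register program with $d$ steps, $r$ of which are loads, computes a polynomial $Q(s)$. Let $S$ be a finite set on which $Q$ does not vanish. There is $b_0\in I$, depending only on $G$, with the following property. For every sufficiently small $\varepsilon>0$, there are SLPs $u,v$ over $G$, of length $O(d)$ and with $2r+O(1)$ constants in all, such that*

$$\operatorname{sgn}\,(u-v)(b_0+\varepsilon s)=\operatorname{sgn}Q(s)\qquad(s\in S).$$

*The implied constants depend only on $G$ and on the number of registers.*

*Proof.* Put $\delta(z)=g_1(z,z)=g_2(z,z)=\Delta'(z)/2$, which is not identically zero. For an analytic map $T:I^2\to I$, define

$$\kappa_T=\delta(T)\,T_{12}+(g_{11}-g_{12})(T,T)\,T_1T_2 .$$

Lemma 2(1), with $\theta(z)=(g_{11}-g_{12})(z,z)/\delta(z)$, gives a probe $t$ with $\kappa_t\not\equiv0$.

*Step 1: moving to the diagonal.* We construct a program $T$ such that $\kappa_T(x,x)\not\equiv0$ and $\tau(x)=T(x,x)$ is not constant. The map

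$$(a,c,c')\mapsto\big(g(a,c),\,g(\Delta(a),c')\big)$$

is a submersion at generic points. We can therefore fix $(a,c,c')$ such that $t_2\kappa_t$ is non-zero at its image, and such that $\delta(a)$, $g_1(a,c)$ and $g_1(\Delta(a),c')$ are non-zero. Consider

$$T(x,y)=t\big(g(x,c),\,g(h(y),c')\big),\qquad\text{with } h(y)=g(y,a)\ \text{ or }\ h(y)=g(y,y).$$

Both choices have $h(a)=\Delta(a)$, while $h'(a)$ equals $\delta(a)$ or $2\delta(a)$. Substituting one-variable functions into $t$ multiplies $\kappa_t$, taken at the substituted point, by their derivatives. Hence $\kappa_T(a,a)\ne0$ for both choices. The two choices give the same value of $T_1(a,a)$ and different values of $T_2(a,a)$. For one of them, $\tau'(a)\ne0$, and we fix that one.

*Step 2: operations on pairs.* Define

$$(u,v)\otimes(u',v')=\Big(g\big(T(u,u'),T(v,v')\big),\ g\big(T(u,v'),T(v,u')\big)\Big),$$

$$(u,v)\oplus(u',v')=\big(g(u,u'),\,g(v,v')\big).$$

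Here $u',v'$ are further variables. Let $H$ be the first component of the $\otimes$-product minus the second. Clearly $H=0$ when $u'=v'$. By commutativity, $H=0$ also when $u=v$. Integrating $\partial_u\partial_{u'}H$ gives

$$H=(u-v)(u'-v')\,H^*, \tag{7}$$

with $H^*$ continuous. At a point $(b,b,b,b)$, the mixed derivatives of the two components are $g_1T_{12}+g_{11}T_1T_2$ and $g_{12}T_1T_2$. Thus $H^*(b,b,b,b)=\kappa_T(b,b)$.

Similarly, the difference of the components of the $\oplus$-sum is

$$(u-v)\,A+(u'-v')\,A', \tag{8}$$

where $A$ and $A'$ are continuous and equal $\delta(b)$ at $(b,b,b,b)$.

*Step 3: the encoding.* Put

$$B=\Delta\circ\Delta\circ\tau,\qquad K(b)=\kappa_T(b,b)\,\delta\big(\Delta(\tau(b))\big).$$

The map $B$ is not constant and $K\not\equiv0$. The composition of $K$ with any iterate of $B$ therefore has only countably many zeros. Choose $b_0$ such that the orbit $b_{j+1}=B(b_j)$ satisfies $K(b_j)\ne0$ for all $j$. Define

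$$\sigma_0=\varepsilon,\qquad \sigma_{j+1}=K(b_j)\,\sigma_j^2 .$$

A pair $(u,v)$ depending on $\varepsilon$ *encodes $z$ at level $j$* if, as $\varepsilon\to0^+$,

$$u\to b_j,\qquad v\to b_j,\qquad (u-v)/\sigma_j\to z .$$

Suppose that $P_1,\dots,P_4$ encode $z_1,\dots,z_4$ at level $j$. By Eqs. (7) and (8),

$$(P_1\otimes P_2)\oplus(P_3\otimes P_4)\quad\text{encodes}\quad z_1z_2+z_3z_4\quad\text{at level } j+1. \tag{9}$$

Exchanging the components of a pair negates the encoded number. The pair of constants $(b_j+\sigma_jz,\,b_j)$ encodes $z$ at level $j$, and it lies in $I^2$ for small $\varepsilon$. At the input $x=b_0+\varepsilon s$, the pair $(x,b_0)$ encodes $s$ at level 0.

Add two registers holding 0 and 1, encoded by constants at level 0. With their help, Eq. (9) computes sums, differences and products. It also copies any register, including these two, to the next level. Each step of the register program is thus simulated by passing to the next level, at the cost of $O(1)$ instructions. New constants are needed only for loads, two for each.

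The final pair encodes $Q(s)$ at level $d$. The sign of $\sigma_d$ does not depend on $\varepsilon$. If it is negative, exchange the two outputs. Since $S$ is finite, the lemma follows. □

The next lemma is a form of the usual bit extraction argument, arranged to use one input and a bounded number of registers.

**Lemma 4.** *For all $r,m\geq1$, there is a set $S$ of $rm$ real numbers on which every pattern of strict signs is realized by a register program with $O(1)$ registers, $O(r+m)$ steps and $3r+O(1)$ loads.*

*Proof.* Let signs $e_{ij}=\pm1$ be given, for $1\le i\le r$ and $1\le j\le m$. Define, backwards in $k$,

$$z_{i,m+1}=0,\qquad z_{ik}=e_{ik}\sqrt{6+z_{i,k+1}} .$$

Then $\sqrt3\le|z_{ik}|\le3$ and $z_{i,k+1}=z_{ik}^2-6$ for $k\le m$.

Let $W$ be the polynomial of degree less than $r$ with $W(i)=z_{i1}$ for all $i$. Let $N$ be the polynomial of degree less than $2r$ with $N(i)=0$ and $N'(i)=1$ for all $i$. For $\eta>0$, put

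$$y=N(s)/\eta,\qquad Z_1=W(s),\qquad Z_{k+1}=Z_k^2-6,\qquad Q(s)=\sum_{k=1}^m8^{-k^2}y^kZ_k .$$

Horner's rule computes $y$ and $Z_1$ with $3r$ loads and $O(r)$ steps. The weight $8^{-k^2}y^k$ is the previous weight times $8^{1-2k}y$, and this factor is the previous factor times $1/64$. If $6$ and $1/8$ are kept in registers, each term of $Q$ costs $O(1)$ steps and no loads.

Take $s_{ij}=i+\eta\,8^{2j}$. At this point, $y\to8^{2j}$ and $Z_k\to z_{ik}$ as $\eta\to0$. Therefore

$$Q(s_{ij})\to8^{j^2}\sum_{k=1}^m8^{-(k-j)^2}z_{ik}.$$

In the last sum, the terms with $k\ne j$ have total absolute value at most $6/7<\sqrt3$. The limit thus has sign $e_{ij}$. There are finitely many sign patterns, so one small $\eta$ serves for all of them. □

*Proof of Theorem 2.* Apply Lemma 3 to the $2^{rm}$ programs of Lemma 4, with one $\varepsilon$ small enough for all of them. The $rm$ points $b_0+\varepsilon s_{ij}$ are shattered using length $O(r+m)$ and $6r+O(1)$ constants. Take $r=\lfloor\gamma_1p\rfloor$ and $m=\lfloor\gamma_1l\rfloor$, with $\gamma_1>0$ small and $p_0$ large. The length is then at most $l$, the number of constants is at most $p$, and $rm\ge\gamma_1^2pl/4$. □

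**Remark 3.** The bound is optimal for finite sets of rational operators, by the counting method of Goldberg and Jerrum (1995). Here an operator is rational if it is a quotient of polynomials whose denominator does not vanish on $I^m$. We may assume $p=O(l)$, so there are $2^{O(l\log l)}$ pairs of program structures. For each pair and each input, $u-v$ has the sign of a polynomial of degree $2^{O(l)}$ in the constants. If $M\ge p$ points are shattered, Fact 2 gives

$$2^M\le2^{O(l\log l)}\big(2^{O(l)}M/p\big)^p ,$$

so $M=O(pl+l\log l)$. Under the hypotheses of Theorem 2, such sets therefore have $V_G(l)=\Theta(l^2)$, and $V_G(l,p)=\Theta(pl)$ for $\max(p_0,\log l)\le p\le l$.

## 7. Straight Line Programs with Uncounted Pfaffian Instructions

We now return to programs in which only some instructions are counted. Let $F$ be a finite set of functions, each of which is an arithmetic operation, the sign function, or a Pfaffian function on an open box. Consider programs with $n$ variables, at most $L$ instructions from $F$, any number of instructions from $G$, and any number of real constants. Each such program determines the set of inputs at which all its instructions are defined and its output is positive. Let $\mathcal C_{L,n}(F;G)$ be the class of these sets.

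**Theorem 3.** *For an operator set $G$ consisting of Pfaffian operators, the following are equivalent.*

1. *$G$ is linearizable.*
2. *$\mathcal C_{L,n}(F;G)$ has finite VCD for all $F$, $L$ and $n$.*
3. *$V_G(l)$ is bounded.*
4. *$V_G^{\rm tree}(l)<l/4$ for some $l$.*

*Proof.* Condition 2 implies condition 3 by taking $F=\{-\}$ and $L=n=1$. Condition 3 clearly implies condition 4, and Theorem 1 shows that condition 4 implies condition 1.

Assume condition 1, and work in the structure of Fact 3. By Eq. (2), the function $\lambda$, which is $\phi'$ or $\phi'/\phi$, is definable. It has finitely many poles. Between them, $\phi$ is a primitive of $\lambda$ or a multiple of the exponential of one. Hence $\phi$ is definable and has finitely many critical points. These points and the open intervals that they determine partition $I$ into finitely many *pieces*, and $\phi$ is injective on each piece. Let $E$ be the finite set of critical values of $\phi$.

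We claim that, for each $k$, all functions $u:I^k\to I$ computed over $G$ belong to one definable family. By induction on the length, $\phi(u(z))$ equals

$$b+\sum_ja_j\phi(z_j)\quad\text{in case (A)},\qquad b\prod_j\phi(z_j)^{a_j}\quad\text{in case (M)},$$

where the exponents are non-negative integers. Each power $y^a$ of this kind is one of $1$, $|y|^a$ and $\operatorname{sgn}(y)|y|^a$. The last two are jointly definable in $y$ and real $a>0$. So there is a single definable function $\Psi$ such that every $u$ satisfies $\phi\circ u=\Psi(\alpha,\cdot)$ for some parameter vector $\alpha$.

Take a cell decomposition of the domain of $\Psi$ compatible with the sets $\Psi^{-1}(e)$, $e\in E$. Consider the fibre of one cell over $\alpha$. If $\Psi$ equals some $e\in E$ on this fibre, then $u$ maps it into the finite set $\phi^{-1}(e)$. Otherwise, $u$ avoids the critical points of $\phi$ there. In either case, continuity shows that $u$ maps the connected fibre into a single piece. On the fibre, $u$ is then $\Psi(\alpha,\cdot)$ followed by the inverse of $\phi$ on that piece. Thus $u$ is definable from $\alpha$ and an assignment of pieces to cells. There are finitely many such assignments, which proves the claim.

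Now take a program with at most $L$ counted instructions. Call the variables and the counted results its *sources*. Each argument of a counted instruction, and the output, is a constant, a source, or a function computed over $G$ from at most $n+L$ sources. We may assume that the constants passed to uncounted instructions lie in $I$, since otherwise the program determines the empty set. The uncounted instructions are then defined exactly when the sources passed to them lie in $I$.

There are finitely many choices for the counted operations and for the sets of sources involved. By the claim, $\mathcal C_{L,n}(F;G)$ is contained in a finite union of definable families. Its VCD is finite by Fact 3. □

**Remark 4.** If $G$ has a commutative operation, conditions 1 and 2 remain equivalent when condition 2 is required only for each fixed number $p$ of constants. Indeed, for a set that is not linearizable, Theorem 2 shows that $V_G(l,p_0)$ is unbounded.

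## 8. Examples

If addition belongs to $G$, Eq. (2) forces $\lambda$ to be constant. Such a set is linearizable only if all its operators are affine. Table 1 treats sets that do not contain addition.

**Table 1:** Growth of the VCD for some operator sets.

| Operators | $I$ | Function $\phi$ | $V_G(l)$ |
|---|---|---|---|
| $xy,\ x/y,\ \sqrt x$ | $(0,\infty)$ | $\log x$ | bounded |
| $x+y+xy$ | $\mathbb R$ | $1+x$ | bounded |
| $\log(e^x+e^y)$ | $\mathbb R$ | $e^x$ | bounded |
| $\sqrt{1+x^2+y^2}$ | $\mathbb R$ | $x^2$ | bounded |
| $xy+1$ | $\mathbb R$ | none | $\Theta(l^2)$ |
| $x^2+y^2$ | $\mathbb R$ | none | $\Theta(l^2)$ |
| $e^x+e^y$ | $\mathbb R$ | none | $\Omega(l^2)$ |
| $(x^2+y^2)/(x+y)$ | $(0,\infty)$ | none | $\Theta(l^2)$ |
| $x/\sqrt{1+y^2}$ | $\mathbb R$ | none | $\Omega(l^2)$ |

The first four rows follow from Theorem 3. In the next three, Eq. (2) gives the candidates $\lambda=1/x$, $x$ and $e^x$, and Eq. (1) fails for each. In the last two, $f_1/f_2$ equals

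$$\frac{x^2+2xy-y^2}{y^2+2xy-x^2}\qquad\text{and}\qquad-\frac{1+y^2}{xy},$$

and neither has the form in Eq. (2). The stated orders then follow from Theorem 2 and Remark 3.

The last operator is the analytic quotient $q$ of Ni et al. (2013). It is not commutative, but

$$q(q(1,x),y)=\big((1+x^2)(1+y^2)\big)^{-1/2}$$

is, and its diagonal is not constant. So ordinary division of positive numbers can be left uncounted, whereas its analytic substitute has at least quadratic VCD on its own.

Analyticity cannot be replaced by smoothness. On $(0,\infty)$, let $f(x,y)=x+y+1+\beta(x)\beta(y)$, where $\beta\ge0$ is a non-zero smooth function supported in $(0,1)$. Since $f_1/f_2=1$ for $y>1$, only a constant $\lambda$ could satisfy Eq. (2). Then Eq. (1) fails because $f$ is not affine. However, every result of an instruction exceeds 1. All programs in $x$ therefore lie in the span of $1,x,\beta,\beta^2$, and the VCD is at most 4.

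## 9. Conclusions and Future Work

For Pfaffian operators on an interval, not all unary, and with unrestricted constants, a VCD bound can ignore a set of instructions exactly when that set is linearizable. For every other such set, the VCD is at least a quarter of the length. It is at least quadratic in the length if the set has a commutative operation in the sense of Definition 6. Eqs. (1) and (2) allow one to check by differentiation whether a penalty that omits certain operators can rest on a finite VCD.

Three questions remain open. First, we do not know whether Theorem 2 holds without commutativity, which our proof uses for the exact factorization in Eq. (7). Without it, we do not even know whether a fixed number of constants always suffices to make the VCD unbounded. Second, Theorem 3 proves finiteness only, and an explicit polynomial bound in $L$ and $n$ would be needed for use in a fitness function. Third, our classification does not cover partially defined operators or sets containing only unary operators.
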